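# Stable diagonal stationary points of the Bethe functional at every supercritical coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bethe functional of the ferromagnetic Ising model on a toral lattice. Siudem and Świątek proved that above the critical coupling of the computation tree it has, in zero field, stationary points whose means are constant on diagonals and change sign. They found a stable one numerically and asked whether stable ones exist arbitrarily close to the critical coupling. We prove that they exist at every supercritical coupling, on every sufficiently large torus and in every dimension $d\ge2$. They are strict local maxima, they attract belief propagation, and their number is exponential in the side of the torus. The main step excludes separatrix connections for a multivalued algebraic map of $\mathbb C^2$ by means of potential theory.

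*Key words and phrases.* Bethe approximation, belief propagation, pinning, algebraic correspondences.

## 1. Introduction

Exact marginals of a large graphical model are usually out of reach, and belief propagation is a standard substitute. Its fixed points are the stationary points of the Bethe functional [18], and its linearly stable fixed points are local optima [4]. To know what the algorithm can return, one has to understand these optima.

Consider the Ising model on a finite graph $(V,E)$ with coupling $J>0$ and external field $h\in\mathbb R^V$. A *pseudo-marginal* $b$ consists of positive probability distributions $b_i$ on $\{\pm1\}$ and $b_{ij}$ on $\{\pm1\}^2$, for $i\in V$ and $\{i,j\}\in E$, such that $b_{ij}$ has marginals $b_i,b_j$. Write $m_i$ for the mean of $b_i$ and $S$ for entropy. The *Bethe functional* is

$$H(b)=\sum_{i\in V}\big[h_im_i-(\deg i-1)S(b_i)\big]+\sum_{\{i,j\}\in E}\Big[J\sum_{s,s'}ss'\,b_{ij}(s,s')+S(b_{ij})\Big].$$

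*Belief propagation* acts on real messages attached to directed edges:

$$\mathrm{BP}_h(u)_{i\to j}=f\Big(h_i+\sum_{k\sim i,\ k\ne j}u_{k\to i}\Big),\qquad f(t)=\operatorname{artanh}(\theta\tanh t),\qquad\theta=\tanh J.$$

We call a stationary point *stable* if it is a strict local maximum of $H$ and its messages form an asymptotically stable fixed point of $\mathrm{BP}_h$. No symmetry is imposed on the perturbations.

### 1.1. The aim of this paper

Fix $d\ge2$ and let $T_n=(\mathbb Z/n\mathbb Z)^d$, $n\ge3$, with nearest-neighbor edges. The *diagonals* are the level sets of $\ell(i)=i_1+\dots+i_d\bmod n$. A stationary point is *diagonal* if its means depend only on $\ell(i)$. The critical coupling $J_c$ is given by $\tanh J_c=1/(2d-1)$.

For $d=2$ and $h=0$, the main theorem of Siudem and Świątek [12, Theorem 1.1] is an alternative. For $J\le J_c$ the stationary point is unique. For $J>J_c$ there are diagonal stationary points with means of both signs, which they construct with period $4k$ for all large $k$.

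The theorem makes no claim of stability. At $J=0.5$ their floating-point computations indicate a saddle on $T_{16}$ and a strict local maximum on $T_{100}$. In [12, §1.3–1.4] they ask whether stable examples exist for $J$ arbitrarily close to $J_c$, and discuss the possibility that they exist for every $J>J_c$. We prove this stronger statement.

Other work known to us does not decide the question. Koehler [8] shows that for ferromagnets in nonnegative fields, belief propagation started from the all-plus messages converges to the global optimum. Watanabe [15] proves that every finite Ising model has finitely many fixed points, so its local maxima are isolated. Metastable stripes are familiar at zero temperature [13], whereas the difficulty here lies near $J_c$.

### 1.2. The critical coupling and the main result

**Theorem 1.1.** *Let $d\ge2$ and $h=0$. If $0<J\le J_c$, the only stationary point on $T_n$ has all means equal to zero. For every $J>J_c$ there is an integer $L=L(J,d)$ such that, for every $n\ge2L$, the Bethe functional on $T_n$ has at least*

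$$2^{\lfloor n/L\rfloor}-2$$

*stable diagonal stationary points with means of both signs.*

The first alternative is known, and shows that the range of $J$ in the second is optimal. The second follows from a more precise statement. Let $\pm m_*$ be the means of the two nonzero constant stationary points in zero field. A *run* of a function $\varsigma:\mathbb Z/n\mathbb Z\to\{\pm1\}$ is a maximal arc on which it is constant.

**Theorem 1.2.** *For every $d\ge2$, $J>J_c$ and $\eta>0$ there are an integer $M\ge1$ and $h_0>0$ with the following property, for all $n$. Suppose that $\varsigma:\mathbb Z/n\mathbb Z\to\{\pm1\}$ is non-constant, that its runs have length at least $2M+4$, and that $\max_i|h_i|\le h_0$. Then there is a stable stationary point on $T_n$ such that*

$$|m_i-\varsigma(\ell(i))\,m_*|<\eta$$

*whenever $\varsigma$ is constant on $[\ell(i)-M,\ell(i)+M]$. If $h$ is constant on diagonals, this point is diagonal.*

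### 1.3. Stability and pinning

Stripes are stable when the lattice pins the walls between them. For bistable lattice equations, pinning is classical when walls are narrow [7]. It fails for special nonlinearities which admit a continuous family of stationary walls [5]. We must exclude such a family at every $J>J_c$, although the walls become arbitrarily wide as $J\downarrow J_c$.

A continuous family of walls is a separatrix connection for the recursion which relates consecutive diagonals. Ushiro [14] excluded such connections for planar maps which extend to automorphisms of $\mathbb C^2$. We follow him in passing to complex orbits. His theorem does not apply, however, because our recursion has poles and is $d$-valued in both directions of time.

Instead, we regard the separatrices as Riemann surfaces of half-orbits. The message update preserves the unit disc, a property familiar from Lee–Yang theory [9, 11]. This yields a function which is monotone along the complexified walls. A recurrence argument then forces a connection to extend over a dense part of the separatrix, and this is incompatible with the multivaluedness.

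### 1.4. Consequences and remaining questions

The analogue of the Newhouse phenomenon envisaged in [12, §1.4] does occur.

**Corollary 1.** *For every $J>J_c$, zero-field belief propagation on $\mathbb Z^d$ has infinitely many periodic fixed points which are asymptotically stable in the supremum norm and pairwise inequivalent under lattice automorphisms.*

The exponential order in Theorem 1.1 is optimal. By Milnor's bound [10], a real algebraic set in $\mathbb R^p$ defined by equations of degree at most $k$ has at most $k(2k-1)^{p-1}$ components. Stable diagonal points give isolated real solutions of the $n$-periodic version of (5) below, a system of $2n$ equations of degree $2d$. Hence there are at most $(4d-1)^{2n}$ of them, and their number is $e^{\Theta(n)}$.

Our proof gives no estimate of $L$, so it does not certify the particular size $n=100$ in [12]. We also do not claim that the Hessian at our maxima is nonsingular.

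### 1.5. Plan of the paper

Section 2 gives a criterion for the existence of stable points on a general graph. Section 3 specializes to diagonal profiles and proves the key result, Theorem 3.1. Section 4 contains the construction. Two auxiliary proofs are placed in the appendices. No numerical computation is used.

## 2. Ising models on general graphs

In this section the graph is finite and connected. Inequalities between vectors, including strict ones, hold in every coordinate. The function $f$ is odd and

$$0<f'(t)=\frac{\sinh2J}{\cosh2J+\cosh2t}\le\theta<1.$$

In particular, $f$ is strictly concave on $[0,\infty)$ and $\mathrm{BP}_h$ preserves order.

### 2.1. The criterion of stationarity

We recall the reduction to singleton means [17, 12]. For real $x,y$ the system

$$u=f(y-v),\qquad v=f(x-u)\tag{1}$$

has a unique solution, by contraction. Write $u=\Phi(x,y)$, so that $v=\Phi(y,x)$. The function $\Phi$ is real analytic and $\Phi(-x,-y)=-\Phi(x,y)$. With $\kappa=f'(y-v)$ and $\kappa'=f'(x-u)$,

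$$\partial_1\Phi=-\frac{\kappa\kappa'}{1-\kappa\kappa'}<0,\qquad\partial_2\Phi=\frac{\kappa}{1-\kappa\kappa'}>0.\tag{2}$$

Let $\mathcal F_h(m)$ be the maximum of $H$ over pseudo-marginals with means $m$. Put $x_i=\operatorname{artanh}m_i$ and

$$R_i(x)=\sum_{j\sim i}\Phi(x_i,x_j)-x_i.$$

**Proposition 1.** *Stationary points and strict local maxima of $H$ correspond to those of $\mathcal F_h$, and*

$$\partial\mathcal F_h/\partial m_i=h_i+R_i(x).\tag{3}$$

*The formulas $u_{j\to i}=\Phi(x_i,x_j)$ and $x_i=h_i+\sum_{j\sim i}u_{j\to i}$ are mutually inverse bijections between stationary points and fixed points of $\mathrm{BP}_h$.*

*Proof.* For an edge $\{i,j\}$ put $p=x_i-\Phi(x_i,x_j)$ and $p'=x_j-\Phi(x_j,x_i)$. Consider the distribution $\exp(Jss'+ps+p's'-\psi(p,p'))$, where $\psi$ normalizes it. By (1), its means are $\tanh(p+f(p'))=m_i$ and $\tanh(p'+f(p))=m_j$.

By Gibbs' inequality, this distribution maximizes the edge term of $H$ at the given means, with value $\psi(p,p')-pm_i-p'm_j$. Since $\nabla\psi=(m_i,m_j)$, the derivative of this value in $m_i$ is $-p$. Together with $dS(b_i)/dm_i=-x_i$, this gives (3).

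At fixed means $H$ is strictly concave in the remaining variables, which gives the first claim. The last claim follows from (3) and the uniqueness in (1). ∎

### 2.2. Monotonicity of messages

**Lemma 2.1.** *Let $x\le\tilde x$ be stationary for fields $h<\tilde h$, respectively. Then their messages satisfy $u<\tilde u$.*

*Proof.* Put $\delta=\tilde u-u$ and $\xi=\tilde x-x\ge0$. Superscripts $\pm$ denote positive and negative parts. Since $u_{i\to j}=f(x_i-u_{j\to i})$, we have $\delta_{i\to j}^-\le\theta(\delta_{j\to i}-\xi_i)^+$. Using first $\xi_i\ge0$ and then $\xi_i\ge\sum_j\delta_{j\to i}$, we get

$$\sum_{j\sim i}\delta^-_{i\to j}\le\theta\Big(\sum_{j\sim i}\delta^+_{j\to i}-\xi_i\Big)^+\le\theta\sum_{j\sim i}\delta^-_{j\to i}.$$

Summation over $i$ gives $\delta^-=0$, because $\theta<1$. Hence $u=\mathrm{BP}_h(u)<\mathrm{BP}_{\tilde h}(\tilde u)=\tilde u$. ∎

### 2.3. A criterion of stability

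The next statement adapts to our setting a known principle of monotone dynamics: trapping regions contain stable points [1], and analyticity makes the stability asymptotic [6]. The supermodularity used in the proof appears in [16], and the curve obtained by varying the field is also studied in [15, §4].

**Proposition 2.** *Suppose that $\underline x<\overline x$ and $h+R(\underline x)>0>h+R(\overline x)$. Then there is a stable stationary point $x^*$ with $\underline x<x^*<\overline x$. It is invariant under every graph automorphism which preserves $h$, $\underline x$ and $\overline x$.*

*Proof.* Maximize $\mathcal F_h$ over the box $\underline x\le x\le\overline x$. On the face $x_i=\underline x_i$, (2) gives $h_i+R_i(x)\ge h_i+R_i(\underline x)>0$. The opposite sign holds on the opposite face. Hence all maximizers are interior.

The mixed second derivatives of $\mathcal F_h$ are positive for neighbors and zero otherwise. Therefore

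$$\mathcal F_h(m\vee m')+\mathcal F_h(m\wedge m')\ge\mathcal F_h(m)+\mathcal F_h(m'),$$

and the compact set of maximizers is closed under the coordinatewise maximum $\vee$. It has a greatest element $m^*$, which has the required invariance.

Let $\mathsf D$ be the Hessian at $m^*$. It is negative semidefinite and equals $P-cI$ for some $c>0$ and some irreducible nonnegative symmetric matrix $P$. If $\mathsf D$ is invertible, then $-\mathsf D^{-1}\mathbf 1=\sum_{k\ge0}c^{-k-1}P^k\mathbf 1>0$. Otherwise, by the Perron–Frobenius theorem, its kernel is spanned by a positive vector, and $\mathbf 1$ is not in its range.

In both cases the map $(v,\lambda)\mapsto\mathsf Dv+\lambda\mathbf 1$ is onto, and its kernel is spanned by a vector with $v>0$. The solutions of $\nabla\mathcal F_h(m)+\lambda\mathbf 1=0$ near $(m^*,0)$ thus form an analytic arc $(m(t),\lambda(t))$ with $m(0)=m^*$ and $m'(t)>0$. Along it,

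$$\frac d{dt}\mathcal F_h(m(t))=-\lambda(t)\sum_im_i'(t).$$

If $\lambda$ vanished identically, there would be maximizers greater than $m^*$. So $t=0$ is an isolated zero of $\lambda$. It follows that $m^*$ is an isolated stationary point, and hence a strict local maximum. It also follows that $t\lambda(t)>0$ for small $t\ne0$.

The messages $u(t)$ of $m(t)$ are fixed by $\mathrm{BP}_{h+\lambda(t)\mathbf 1}$. For small $t>0$, Lemma 2.1 and the sign of $\lambda$ give

$$u(-t)<u(0)<u(t),\qquad\mathrm{BP}_h(u(-t))>u(-t),\qquad\mathrm{BP}_h(u(t))<u(t).$$

The boxes $[u(-t),u(t)]$ are therefore forward invariant neighborhoods shrinking to $u(0)$. For small $t$ they contain no other fixed point. The iterates of the two corners converge monotonically to fixed points, hence to $u(0)$, and they enclose every orbit in the box. ∎

## 3. The case of the toral lattice

In this section $h=0$. If $J\le J_c$ and $u$ is a fixed point, then $U=\max|u_{i\to j}|$ satisfies $U\le f((2d-1)U)$. Strict concavity forces $U=0$. This proves the first alternative of Theorem 1.1. From now on $J>J_c$.

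### 3.1. Diagonal profiles

If $x$ takes the value $x_l$ on diagonal $l$, then $R(x)$ takes there the value

$$R_l(x)=r(x_{l-1},x_l,x_{l+1}),\qquad r(x,y,z)=d\,\Phi(y,x)+d\,\Phi(y,z)-y.$$

We use this notation for sequences indexed by $\mathbb Z$ as well. The function $r$ is odd and symmetric in its outer arguments.

By concavity, $u=f((2d-1)u)$ has exactly three solutions $0,\pm u_*$, where $u_*>0$ and $(2d-1)f'((2d-1)u_*)<1$. So the zeros of $r(x,x,x)$ are $0$ and $\pm x_*$, where $x_*=2du_*$, and $m_*=\tanh x_*$. By (2), with $\kappa=f'(x-\Phi(x,x))$,

$$\frac d{dx}r(x,x,x)=\frac{(2d-1)\kappa-1}{1+\kappa}\quad\text{is positive at }0\text{ and negative at }\pm x_*.\tag{4}$$

A *kink* is a nondecreasing sequence $(x_l)_{l\in\mathbb Z}$ with $R(x)=0$ and $x_l\to\pm x_*$ as $l\to\pm\infty$.

**Theorem 3.1.** *For every $J>J_c$ there are at most countably many kinks.*

The proof occupies the rest of this section.

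### 3.2. Complex orbits

Put

$$w=e^{2J},\qquad\phi(X)=\frac{wX+1}{X+w},\qquad G(X,Y)=\phi(X^dY^{d-1}).$$

Then $e^{2f(t)}=\phi(e^{2t})$ and $\phi(1/X)=1/\phi(X)$. The Möbius map $\phi$ preserves the unit disc $\mathbb D$, the unit circle and the exterior of the disc.

For a kink $x$ set $A_l=e^{2\Phi(x_l,x_{l-1})}$ and $B_l=e^{2\Phi(x_l,x_{l+1})}$. Then $e^{2x_l}=(A_lB_l)^d$, and (1) gives

$$A_{l+1}=G(A_l,B_l),\qquad B_l=G(B_{l+1},A_{l+1}).\tag{5}$$

An *orbit* is any sequence of points $z_l=(A_l,B_l)\in(\mathbb C\setminus\{0\})^2$, indexed by an interval of integers, which satisfies (5). The orbit of a kink goes from $p_-=(q,q)$ to $p_+=(1/q,1/q)$, where $q=e^{-2u_*}\in(0,1)$. The involution $\iota(A,B)=(1/B,1/A)$, combined with reversal of the index, takes orbits to orbits and exchanges $p_-$ and $p_+$.

The successors $(A',B')$ of $(A,B)$ are given by

$$A'=G(A,B),\qquad(B')^d=\phi^{-1}(B)/(A')^{d-1}.$$

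There are none if

$$B\in\{w,1/w\}\quad\text{or}\quad A^dB^{d-1}\in\{-w,-1/w\},\tag{6}$$

and exactly $d$ otherwise. Locally they depend holomorphically on $(A,B)$. Using $\iota$, we see that predecessors also depend holomorphically on the point. Thus, near any two consecutive points of an orbit, the relation (5) is the graph of a biholomorphism.

Let $\rho$ be the hyperbolic distance in $\mathbb D$. The following is proved in Appendix A.

**Proposition 3.** *For each $B\in\mathbb D$ there is exactly one solution $\Gamma(B)=(A_l,B_l)_{l\le0}$ of (5) which has $B_0=B$ and all entries in a compact subset of $\mathbb D$, zero entries being allowed. Its entries are holomorphic in $B$, and each lies within hyperbolic distance $\rho(B,q)$ of $q$. They tend to $q$ as $l\to-\infty$, locally uniformly in $B$.*

### 3.3. The separatrices as Riemann surfaces

Let $\mathcal W^-$ be the set of orbits $(z_l)_{l\le0}$ tending to $p_-$, and $\mathcal W^+$ the set of orbits $(z_l)_{l\ge0}$ tending to $p_+$. All spaces of orbits carry the supremum metric. Let $\tau_\pm:\mathcal W^\pm\to\mathcal W^\pm$ delete $z_0$ and shift the index. These maps fix the constant orbits $o_\pm$.

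**Lemma 3.2.** *Each of $\mathcal W^\pm$ is a connected Riemann surface, on which every $z_l$ is a holomorphic immersion into $\mathbb C^2$. The map $\tau_\pm$ is a $d$-sheeted holomorphic covering onto the complement of a closed discrete set.*

*Proof.* By the symmetry $\iota$ it suffices to treat $\mathcal W^-$. Given an orbit in it, choose $k$ such that $z_l\in\mathbb D^2$ for all $l\le-k$. For every nearby orbit, the part with $l\le-k$ equals $\Gamma(B_{-k})$, up to a shift. The other $k$ points are obtained from $z_{-k}$ by fixed local biholomorphisms.

Conversely, $\Gamma$ is continuous in the supremum metric, so every nearby value of $B_{-k}$ gives a nearby orbit. Hence $B_{-k}$ is a local coordinate. All entries are holomorphic in it, so these coordinates are compatible. The map $z_{-k}$ is an immersion, and therefore so is every $z_l$.

By §3.2, $\tau_-$ is a $d$-sheeted covering of $\mathcal W^-\setminus Z$, where $Z$ is defined by condition (6) on $z_0$. This is the zero set of a holomorphic function, and $o_-\notin Z$ because $o_-$ has a preimage. Let $X$ be the component of $\mathcal W^-$ containing $o_-$. Then $Z\cap X$ is discrete and $X\setminus Z$ is connected. Consequently, every component of $\tau_-^{-1}(X)$ contains a preimage of $o_-$. These preimages are

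$$(\dots,p_-,p_-,(q,\omega q))=\Gamma(\omega q),\qquad\omega^d=1.$$

No entry of $\Gamma(B)$ vanishes at $B=q$, and on a compact subset of $\mathbb D$ only finitely many entries have zeros. So $\Gamma$ maps the complement of a closed discrete subset of $\mathbb D$ continuously into $\mathcal W^-$. This complement is connected and contains every $\omega q$. Hence all preimages of $o_-$ lie in $X$, and $\tau_-^{-1}(X)\subset X$.

Finally, the iterates under $\tau_-$ of any element of $\mathcal W^-$ converge to $o_-$ and so enter $X$. Thus $X=\mathcal W^-$. ∎

### 3.4. Tame connections

Let $\mathcal H$ be the space of orbits $(z_l)_{l\in\mathbb Z}$ with $z_l\to p_\pm$ as $l\to\pm\infty$. Call such an orbit *tame* if it avoids the closed set

$$Q=\{(A,B):|A|\ge1\ge|B|\}.$$

The symmetry $\iota$ preserves tameness.

**Lemma 3.3.** *Tame orbits form an open and closed subset of $\mathcal H$, which contains the orbits of all kinks.*

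*Proof.* We claim that an orbit in $\mathcal H$ which meets $Q$ also meets its interior. Put $\alpha_l=\log|A_l|$ and $\beta_l=\log|B_l|$. By (5),

$$\operatorname{sgn}\alpha_{l+1}=\operatorname{sgn}\big(d\alpha_l+(d-1)\beta_l\big),\qquad\operatorname{sgn}\beta_{l-1}=\operatorname{sgn}\big((d-1)\alpha_l+d\beta_l\big).$$

There are three ways to meet the boundary of $Q$.

- If $\alpha_l>0=\beta_l$, then $\alpha_{l+1}>0$ and $(d-1)\alpha_{l+1}+d\beta_{l+1}=0$. So $z_{l+1}$ is interior to $Q$.
- If $\alpha_l=0>\beta_l$, then $\beta_{l-1}<0$ and $d\alpha_{l-1}+(d-1)\beta_{l-1}=0$. So $z_{l-1}$ is interior to $Q$.
- If $\alpha_l=\beta_l=0$, the same holds at all later indices. This contradicts convergence to $p_+$.

The claim shows that failing to be tame is an open condition. Tameness is also open, because a tame orbit together with $p_\pm$ is a compact set disjoint from $Q$.

For a kink, $x_{l-1}\le x_{l+1}$ gives $0<A_l\le B_l$. Its orbit avoids the interior of $Q$ and is therefore tame. ∎

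Define a continuous function on $\mathbb C^2$ by

$$\Lambda(A,B)=\tanh\rho(B,q)\quad\text{if }|B|<1,\qquad\Lambda(A,B)=1\quad\text{otherwise.}$$

**Lemma 3.4.** *Along a tame orbit, $\Lambda(z_l)$ is nondecreasing. If $|B_l|<1$, then $|A_l|<1$ and $\rho(A_l,q)\le\rho(B_l,q)$.*

*Proof.* Suppose that $|B_l|<1$. Tameness gives $|A_l|<1$, and then (5) gives $|B_{l-1}|<1$. By induction the whole past lies in $\mathbb D^2$. Since it converges to $p_-$, it equals $\Gamma(B_l)$. Proposition 3 now bounds both $\rho(A_l,q)$ and $\rho(B_{l-1},q)$ by $\rho(B_l,q)$. If $|B_l|\ge1$, the inequality $\Lambda(z_{l-1})\le\Lambda(z_l)$ is trivial. ∎

Let $\mathcal K$ be the set of tame orbits which are not isolated in $\mathcal H$. It is closed in $\mathcal H$ and invariant under shifts. Let $\pi_\pm:\mathcal K\to\mathcal W^\pm$ be the restriction maps.

**Lemma 3.5.** *If $\mathcal K$ is nonempty, it is a one-dimensional complex manifold and $\pi_\pm$ are local biholomorphisms.*

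*Proof.* Let $z\in\mathcal K$. Evaluation at index $0$ embeds small discs around $\pi_\pm z$ as smooth holomorphic curves $C_\pm$ through $z_0$. Elements of $\mathcal H$ near $z$ correspond homeomorphically to points of $C_-\cap C_+$ near $z_0$. Since $z$ is not isolated, the identity theorem gives $C_-=C_+$ near $z_0$. This common curve parametrizes a neighborhood of $z$ in $\mathcal H$. If small enough, this neighborhood lies in $\mathcal K$, by Lemma 3.3. ∎

### 3.5. Proof of Theorem 3.1

We shall show that $\mathcal K$ is empty. The tool is the following fact, proved in Appendix B. It is a potential-theoretic form of the classical recurrence of inner functions with an interior fixed point, for which see [2].

**Proposition 4.** *Let $X$ be a connected Riemann surface, $Z\subset X$ a closed discrete set, and $\tau:X\to X\setminus Z$ a finite holomorphic covering with a fixed point. Let $s\ge0$ be bounded, continuous and subharmonic on $X$. If every forward orbit of $\tau$ visits $\{s>0\}$ at most once, then $s\equiv0$.*

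In the next proof we pull back a Green function whose pole is an omitted value. This is a classical device of value distribution theory, cf. [3].

**Lemma 3.6.** *If $\mathcal K$ is nonempty, then $\pi_-(\mathcal K)$ is dense in $\mathcal W^-$.*

*Proof.* Suppose that the nonempty open set $O=\pi_-(\mathcal K)$ is not dense. Since $\mathcal W^-\setminus\{o_-\}$ is connected, the closure $\overline O$ has a boundary point $y\ne o_-$.

If all second coordinates of $y$ were equal to $q$, then Proposition 3 and (5) would give $y=o_-$. So $\Lambda(y_l)>0$ for some $l$, whereas $\Lambda(y_l)\to0$ as $l\to-\infty$. Hence there are $k\ge1$ and $c$ with

$$\Lambda(y_{-k})<c<\Lambda(y_{-k+1}).\tag{7}$$

Choose a coordinate disc $D$ around $y$ so small that (7) holds throughout its compact closure $\overline D$ and evaluation at index $0$ is injective on $\overline D$. The disc meets both $O$ and the complement of $\overline O$. Let $g$ be the Green function of $D$ with pole in $D\setminus\overline O$. It is bounded and continuous on $\overline D\cap\overline O$, positive and harmonic on $D\cap O$, and zero on $\partial D$.

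We transfer $g$ to the other separatrix by the local biholomorphism

$$\Pi:\mathcal K\to\mathcal W^+,\qquad\Pi(z)=(z_{l-k})_{l\ge0}.$$

On $K=\pi_-^{-1}(\overline D)$ this map is injective, because $\Pi(z)$ contains $z_0$, which determines $\pi_-z\in\overline D$.

It is also proper on $K$. Indeed, suppose that $z^j\in K$ and that $\Pi(z^j)$ converges in $\mathcal W^+$. Along a subsequence, $\pi_-z^j$ converges in $\overline D$. Then $z^j$ converges in $\mathcal H$, and its limit lies in $K$ because $\mathcal K$ is closed.

Thus $\Pi$ maps $K$ homeomorphically onto a closed subset of $\mathcal W^+$. This subset contains the nonempty open set $\Omega=\Pi(\pi_-^{-1}(D))$. Define

$$s=g\circ\pi_-\circ(\Pi|_K)^{-1}\ \text{ on }\Pi(K),\qquad s=0\ \text{ on }\mathcal W^+\setminus\Omega.$$

The two formulas agree where these closed sets overlap, so $s$ is continuous and bounded. It is positive and harmonic on $\Omega$ and zero elsewhere. Therefore it is subharmonic.

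By (7) and Lemma 3.4, every $\xi\in\Omega$ satisfies

$$\Lambda(\xi_0)<c<\Lambda(\xi_1)\le\Lambda(\xi_2)\le\cdots.$$

Hence $\tau_+^j\xi\notin\Omega$ for all $j\ge1$. By Lemma 3.2, Proposition 4 applies to $\tau_+$ and gives $s\equiv0$. This is a contradiction. ∎

We can now finish the proof of the theorem. Let $\Sigma\subset\mathbb C^2$ be the set of all points of tame orbits, and let $\omega=e^{2\pi i/d}\ne1$.

Suppose that $z\in\mathcal K$. For each $l$, the sequence

$$(\dots,z_{l-2},z_{l-1},(A_l,\omega B_l))$$

belongs to $\mathcal W^-$, since its last entry enters (5) only through its $d$-th power. Lemma 3.6 gives $(A_l,\omega B_l)\in\overline\Sigma$. Letting $l\to\infty$ and applying $\iota$, we get $(q/\omega,q)\in\overline\Sigma$. Lemma 3.4 then yields $\rho(q/\omega,q)\le\rho(q,q)=0$, which is false.

So $\mathcal K$ is empty, and the orbit of every kink is isolated in $\mathcal H$. Distinct kinks have distinct orbits. The space $\mathcal H$ is a separable metric space, since it consists of sequences convergent at both ends. It therefore has at most countably many isolated points. ∎

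## 4. Stable diagonal stationary points

Theorem 3.1 implies that a wall can withstand a small field.

**Proposition 5.** *For every $\eta>0$ there are $\varepsilon\in(0,\eta)$, $h_0>0$, an integer $M\ge1$ and a sequence $(g_l)_{l\in\mathbb Z}$ such that*

$$g_l=-x_*-\varepsilon\quad(l\le0),\qquad g_l=x_*-\varepsilon\quad(l\ge M),$$

*and such that $g_l\le x_*-\varepsilon$ and $R_l(g)>h_0$ for all $l$.*

### 4.1. Construction

By (2), $\partial_2r<-1$. So $r(x,y,z)=0$ has a unique solution $y=N(x,z)$, which is the neighbor average function of [12] in our coordinates. It is continuous and strictly increasing in both variables, and $N(x,z)-y$ has the sign of $r(x,y,z)$.

**Lemma 4.1.** *There is a kink with $x_0=0<x_1$.*

*Proof.* Write $\nabla r(0,0,0)=(\mu,-\nu,\mu)$. By (4), $2\mu>\nu$. Choose an integer $k\ge2$ with $2\mu\cos(\pi/k)>\nu$. Put $v_l=\delta\sin(\pi l/k)$ for $0\le l\le k$, and $v_l=0$ for $l>k$. For small $\delta\in(0,x_*)$ and $0<l<k$,

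$$R_l(v)=\big(2\mu\cos(\pi/k)-\nu\big)v_l+O(\delta^2)>0.$$

For $l\ge k$ we have $R_l(v)\ge r(0,0,0)=0$.

Keep $x_0=0$ fixed and start from $x_l=x_*$ for $l\ge1$. Repeatedly replace all these $x_l$ simultaneously by $N(x_{l-1},x_{l+1})$. By induction, the iterates decrease, remain nondecreasing in $l\ge0$, and stay above $v$.

Their limit satisfies $x_1>0$ and $R_l(x)=0$ for $l\ge1$. As $l\to\infty$ it tends to a positive zero of $r(x,x,x)$, hence to $x_*$. Its odd extension is a kink, because $r(-x_1,0,x_1)=0$. ∎

**Lemma 4.2.** *There is a nondecreasing sequence $y$ with limits $\pm x_*$ at $\pm\infty$, such that $R_0(y)>0$ and $R_l(y)=0$ for $l\ne0$.*

*Proof.* Let $x$ be the kink of Lemma 4.1 and let $t\in(0,x_1)$. Keep $y_0=t$ fixed and start from $y_l=x_l$ for $l\ne0$. Repeatedly replace these $y_l$ by $N(y_{l-1},y_{l+1})$. The iterates increase and satisfy $x_l\le y_l\le x_{l+1}$. Their limit $y^t$ is therefore nondecreasing, has limits $\pm x_*$, and satisfies $R_l(y^t)=0$ for $l\ne0$.

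The uncountably many sequences $y^t$ are distinct. By Theorem 3.1, one of them has $R_0(y^t)\ne0$. Take $y_l=y^t_l$ if this number is positive, and $y_l=-y^t_{-l}$ if it is negative. ∎

*Proof of Proposition 5.* Starting from the sequence $y^{(0)}=y$ of Lemma 4.2, define

$$y_l^{(k+1)}=\tfrac12\Big(y_l^{(k)}+N\big(y_{l-1}^{(k)},y_{l+1}^{(k)}\big)\Big).$$

All values stay in $[-x_*,x_*]$. The increment $y_l^{(k+1)}-y_l^{(k)}$ has the sign of $R_l(y^{(k)})$. The right-hand side is strictly increasing in each of its three arguments. By induction, the increment is therefore positive for $|l|\le k$ and zero for $|l|>k$. In particular, $y_l^{(k)}=y_l$ for $|l|\ge k$.

By (4) there are $\delta,\gamma>0$ such that $(\partial_1+\partial_2+\partial_3)r\le-\gamma$ within supremum distance $2\delta$ of $\pm(x_*,x_*,x_*)$. Fix $k$ such that $|y_l\mp x_*|<\delta$ for $\pm l\ge k$.

Take $0<\varepsilon<\min(\delta,\eta)$ so small that $R_l(y^{(k)}-\varepsilon)>0$ for the finitely many $l$ with $|l|\le k$. For $|l|>k$, the bound on the derivatives gives $R_l(y^{(k)}-\varepsilon)\ge\gamma\varepsilon$. Thus $\inf_lR_l(y^{(k)}-\varepsilon)>0$.

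Now replace the terms of $y^{(k)}-\varepsilon$ with $|l|\ge M'$ by the corresponding limits $\pm x_*-\varepsilon$. For large $M'$ the change is uniformly small, so the infimum stays positive. A shift of the index by $M'$ gives $g$, with $M=2M'$. ∎

### 4.2. Proofs of the main results

*Proof of Theorem 1.2.* Take $\varepsilon,h_0,M,g$ from Proposition 5. For $l\in\mathbb Z/n\mathbb Z$ let $D(l)\ge1$ be the distance to the nearest point where $\varsigma$ has the opposite sign. Put $e(l)=D(l)$ if $\varsigma(l)=1$, and $e(l)=1-D(l)$ otherwise. Define

$$\underline x_l=g_{e(l)},\qquad\overline x_l=-g_{1-e(l)}.$$

Unless $l$ is a central point of its run, $e(l-1),e(l),e(l+1)$ are consecutive integers in increasing or decreasing order. At a central point $D(l)\ge M+2$, so the three corresponding values of $g$ all equal the same limit of $g$.

In either case $(\underline x_{l-1},\underline x_l,\underline x_{l+1})$ is a triple of consecutive terms of $g$, possibly reversed. Hence $R_l(\underline x)>h_0$. Replacing $\varsigma$ by $-\varsigma$ replaces $e$ by $1-e$, so the oddness of $r$ gives $R_l(\overline x)<-h_0$.

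One of $e(l)$ and $1-e(l)$ is nonpositive, which gives $\overline x_l-\underline x_l\ge2\varepsilon$. If $D(l)>M$, then

$$\underline x_l=\varsigma(l)x_*-\varepsilon,\qquad\overline x_l=\varsigma(l)x_*+\varepsilon.$$

Regard $\underline x$ and $\overline x$ as functions on $T_n$ through $\ell$, and apply Proposition 2. The estimate of the means follows because $\tanh$ is $1$-Lipschitz.

If $h$ is constant on diagonals, the stationary point is invariant under all translations in the kernel of $\ell$. These act transitively on each diagonal, so the point is diagonal. ∎

*Proof of Theorem 1.1 for $J>J_c$.* Apply Theorem 1.2 with $\eta=m_*$ and put $L=2M+4$. Divide $\mathbb Z/n\mathbb Z$ into $\lfloor n/L\rfloor$ arcs of length at least $L$. Each non-constant assignment of signs to the arcs gives a stable diagonal point. Its mean has the assigned sign at the center of each arc. These $2^{\lfloor n/L\rfloor}-2$ points are therefore distinct and have means of both signs. ∎

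*Proof of Corollary 1.* Let $u$ be the messages of a stable point on $T_n$, lifted periodically to $\mathbb Z^d$. By monotonicity, the iterates of any perturbation of supremum norm at most $\delta$ lie between those of $u-\delta$ and $u+\delta$. The latter are lifts of orbits on $T_n$. Hence $u$ is asymptotically stable on $\mathbb Z^d$.

Apply Theorem 1.2 with $\eta=m_*$, $n=2k$ and two runs of length $k$. In the lifted solution, the largest distance from a site to the set of sites with negative mean is finite and tends to infinity with $k$. This quantity is invariant under lattice automorphisms, so infinitely many of the solutions are inequivalent. ∎

## Appendix A. Proof of Proposition 3

Let $\Delta\subset\mathbb D$ be the closed hyperbolic disc of radius $\varrho$ centered at $q$. We first find $c<1$ such that, on $\Delta^2$,

$$\rho\big(G(X,Y),G(X',Y')\big)\le c\max\big(\rho(X,X'),\rho(Y,Y')\big).\tag{8}$$

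Put $s=|X|$ and $t=|Y|$, and recall that $\phi$ is a hyperbolic isometry. If $X$ and $Y$ move with hyperbolic speed at most $1$, then $G(X,Y)$ moves with hyperbolic speed at most

$$c(s,t)=\frac{d\,s^{d-1}t^{d-1}(1-s^2)+(d-1)s^dt^{d-2}(1-t^2)}{1-s^{2d}t^{2d-2}}.$$

This function is continuous on $[0,1)^2$ and is at most $s^2$ when $st=0$. For $s=e^{-\alpha}$ and $t=e^{-\beta}$ with $\alpha,\beta>0$, it equals

$$\frac{d\sinh\alpha+(d-1)\sinh\beta}{\sinh(d\alpha+(d-1)\beta)}.$$

This is less than $1$, since $\sinh$ is strictly superadditive on $(0,\infty)$. The disc $\Delta$ is compact and hyperbolically convex, so (8) follows by integration along geodesics. Since $G(q,q)=q$, we also have $G(\Delta^2)\subset\Delta$.

Fix $B\in\Delta$ and consider sequences $(A_l,B_l)_{l\le0}$ in $\Delta^2$ with $B_0=B$. The simultaneous substitution

$$A_l\leftarrow G(A_{l-1},B_{l-1})\quad(l\le0),\qquad B_l\leftarrow G(B_{l+1},A_{l+1})\quad(l<0)$$

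is a $c$-contraction for the supremum of hyperbolic distances. It has a unique fixed point. Since $\varrho$ can be arbitrarily large, this proves the existence and uniqueness of $\Gamma(B)$. The choice $\varrho=\rho(B,q)$ gives the bound on the entries.

Start the iteration with all entries other than $B_0$ equal to $q$. The $k$-th iterate is holomorphic in $B$ and lies within $c^k\varrho$ of $\Gamma(B)$. Its entries with $l<-k$ still equal $q$. This proves the remaining claims. ∎

## Appendix B. Proof of Proposition 4

For a bounded continuous subharmonic function $v$ on $X$, let $\mathsf Pv$ be the infimum of its superharmonic majorants. By Perron's theorem $\mathsf Pv$ is harmonic, and $v\le\mathsf Pv\le\sup v$. We need two inequalities:

$$\mathsf P(v_1+v_2)\ge\mathsf Pv_1+\mathsf Pv_2,\qquad\mathsf P(v\circ\tau)\ge(\mathsf Pv)\circ\tau.\tag{9}$$

For the first, $\mathsf P(v_1+v_2)-v_2$ is a superharmonic majorant of $v_1$, so it is at least $\mathsf Pv_1$. Then $\mathsf P(v_1+v_2)-\mathsf Pv_1$ is a harmonic majorant of $v_2$, so it is at least $\mathsf Pv_2$.

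For the second, define on $X\setminus Z$

$$\chi(y)=\min_{\tau(x)=y}\mathsf P(v\circ\tau)(x).$$

Locally $\chi$ is a minimum of finitely many harmonic functions, so it is superharmonic. It is bounded and satisfies $\chi\ge v$. Isolated points are removable for bounded superharmonic functions, so $\chi$ extends by its lower limit to a superharmonic function on $X$. The extension still majorizes the continuous function $v$. Thus $\chi\ge\mathsf Pv$, and

$$\mathsf P(v\circ\tau)\ge\chi\circ\tau\ge(\mathsf Pv)\circ\tau.$$

Let $o$ be the fixed point of $\tau$. By hypothesis, at each point at most one of the functions $s\circ\tau^j$ is nonzero. By (9), for every $k$,

$$k\,(\mathsf Ps)(o)\le\mathsf P\Big(\sum_{j=0}^{k-1}s\circ\tau^j\Big)(o)\le\sup s.$$

So the nonnegative harmonic function $\mathsf Ps$ vanishes at $o$. Since $X$ is connected, it vanishes everywhere, and $s\equiv0$. ∎

## References

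[1] E. N. Dancer and P. Hess, Stability of fixed points for order-preserving discrete-time dynamical systems. *J. Reine Angew. Math.*, 419 (1991), 125–139.

[2] C. I. Doering and R. Mañé, The dynamics of inner functions. *Ensaios Matemáticos*, 3 (1991).

[3] M. Heins, On the Lindelöf principle. *Ann. of Math.*, 61 (1955), 440–473.

[4] T. Heskes, Stable fixed points of loopy belief propagation are local minima of the Bethe free energy. *Advances in Neural Information Processing Systems 15* (2003), 343–350.

[5] H. J. Hupkes, D. Pelinovsky and B. Sandstede, Propagation failure in the discrete Nagumo equation. *Proc. Amer. Math. Soc.*, 139 (2011), 3537–3551.

[6] J.-F. Jiang and S.-X. Yu, Stable cycles for attractors of strongly monotone discrete-time dynamical systems. *J. Math. Anal. Appl.*, 202 (1996), 349–362.

[7] J. P. Keener, Propagation and its failure in coupled systems of discrete excitable cells. *SIAM J. Appl. Math.*, 47 (1987), 556–572.

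[8] F. Koehler, Fast convergence of belief propagation to global optima: beyond correlation decay. *Advances in Neural Information Processing Systems 32* (2019).

[9] T. D. Lee and C. N. Yang, Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model. *Phys. Rev.*, 87 (1952), 410–419.

[10] J. Milnor, On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.*, 15 (1964), 275–280.

[11] H. Peters and G. Regts, Lee–Yang zeros for bounded degree graphs via complex dynamics. *J. London Math. Soc.*, 101 (2020), 765–785.

[12] G. Siudem and G. Świątek, Diagonal stationary points of the Bethe functional. *Discrete Contin. Dyn. Syst.*, 37 (2017), 2717–2743.

[13] V. Spirin, P. L. Krapivsky and S. Redner, Freezing in Ising ferromagnets. *Phys. Rev. E*, 65 (2001), 016119.

[14] S. Ushiro, Sur les liaisons-cols des systèmes dynamiques analytiques. *C. R. Acad. Sci. Paris*, 291 (1980), 447–449.

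[15] Y. Watanabe, Binary belief propagation fixed points: finiteness, rigidity, and topological complexity. arXiv:2611.11713 (2026).

[16] A. Weller and T. Jebara, Bethe bounds and approximating the global optimum. *J. Mach. Learn. Res. W&CP*, 31 (2013), 618–631.

[17] M. Welling and Y. W. Teh, Belief optimization for binary networks: a stable alternative to loopy belief propagation. *Proc. 17th Conference on Uncertainty in Artificial Intelligence* (2001).

[18] J. Yedidia, W. Freeman and Y. Weiss, Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Inform. Theory*, 51 (2005), 2282–2312.
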